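# Exact Hypergraph and Motif Cuts in Time Almost Linear in the Factorized Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based methods for higher-order clustering begin by listing the instances of a motif or by building the motif adjacency matrix. Either object can be quadratically larger than the graph, even for a motif with three nodes. We show that exact minimum cuts can be computed from a compressed description instead. Suppose the hyperedges are the terms of a formula with $N$ leaves, built from sums, products and positive integer weights, and that hyperedge sizes and bit lengths are polylogarithmic in $N$. We give a deterministic algorithm that finds an exact minimum $s$-$t$ cut, and exactly optimizes the MQI and FlowImprove objectives, in $N^{1+o(1)}$ time. This gives almost-linear time for every fixed non-induced star motif in arbitrary graphs, and for every fixed motif in planar graphs and other classes of bounded expansion. It also gives almost-linear time for all submodular cardinality-based hypergraph cuts, with hyperedges of any size. For connected undirected motifs with distinct node types in weighted graphs, only stars admit almost-linear time, unless triangles can be detected in $n^{2+o(1)}$ time.

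## 1 Introduction

Flow-based clustering methods such as MQI [Lang and Rao 2004] and FlowImprove [Andersen and Lang 2008] start from a reference set and find the best nearby cluster under a conductance-like objective. Unlike spectral methods, they optimize their objective exactly. On ordinary graphs they now take almost-linear time, because maximum flow does [Chen et al. 2022].

Higher-order clustering replaces edges by the instances of a small pattern, called a motif [Benson et al. 2016]. Ibrahim and Gleich [2020] compare two ways to use flows in this setting. The first runs a graph algorithm on the motif adjacency matrix, which distorts the objective when the motif has more than three nodes. The second, their HG-CRD algorithm, stores the instances as hyperedges and pushes flow through them. They propose extending this approach to MQI and FlowImprove.

Both approaches expand the input. Consider the directed two-path $u\to v\to w$ and a node $v$ with $r$ in-neighbors and $r$ out-neighbors. These $2r$ edges create $r^2$ instances, and about as many entries of the motif adjacency matrix. Yet the instances have a short description: they are the terms of

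$$(z_{u_1}+\dots+z_{u_r})\cdot z_v\cdot(z_{w_1}+\dots+z_{w_r}).$$

Such expressions make motifs easy to count. It is less clear that they help with cuts, since each instance has its own capacity and a flow may use each one differently.

In this paper, we show that the expansion is unnecessary. The main tool is a relative of the HG-CRD push, which sends equal amounts to all other nodes of a hyperedge. We replace each dense part of the flow problem by a few *hubs* that must spread their outflow over many nodes. The guarantees below assume integer weights of polylogarithmic bit length. Our contributions are:

- An exact, deterministic algorithm for minimum cuts, MQI and FlowImprove in hypergraphs given by formulas of polylogarithmic degree. Its running time is almost linear in the formula size (Section 4).
- Almost-linear algorithms for non-induced star motifs in all graphs, for non-induced four-cycles in graphs of bounded arboricity, and for all fixed motifs in classes of bounded expansion (Section 5.1).
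- Almost-linear algorithms for submodular cardinality-based hypergraph cuts, and for graphs given as a product of two sparse nonnegative matrices (Section 5.2).
- A conditional lower bound, in weighted graphs, for every connected undirected motif with distinct node types that is not a star (Section 5.3).

## 2 Related Work

### 2.1 Hypergraph and Motif Cuts

Lawler [1973] reduces hypergraph cuts to maximum flow with one gadget per hyperedge. Veldt et al. [2020] and Chhabra et al. [2023] use such reductions for flow-based local clustering. These methods list the hyperedges of the region they work on. Xie et al. [2026] shrink the flow network of a related densest subgraph problem by grouping instances with equal projections. The motif cut sparsifiers of Kapralov et al. [2022] can be built without listing instances, but preserve cuts only approximately.

In a *cardinality-based* cut, a hyperedge $e$ pays a function of $|S\cap e|$. For concave functions, the exact graph reduction uses $\Theta(|e|^2)$ arcs per hyperedge in the worst case [Kohli et al. 2009; Veldt et al. 2022]. Veldt et al. [2021] obtain near-linear size at the price of a $1+\varepsilon$ approximation.

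### 2.2 Submodular Minimization

Our objectives are submodular. The general method of Lee et al. [2015] takes $\tilde O(nN+n^3)$ time on our inputs. Axiotis et al. [2021] minimize a sum of submodular functions by repeatedly approximating the residual function with a directed graph and computing a flow. Our outer loop follows their idea. Their algorithm stores a vector for every summand, and its cost grows polynomially with the number of nodes in a summand.

### 2.3 Compression and Fast Flows

In database theory, our formulas are called factorized representations [Olteanu and Závodný 2015]. Feder and Motwani [1995] compress graphs by replacing bicliques with stars. This preserves reachability, but it does not preserve arc capacities. Our flow routine adapts the potential-reduction method and power barrier of Chen et al. [2022], and calls the dynamic data structure of Chen et al. [2024].

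### 2.4 Key Differences

We store neither individual hyperedges nor individual arcs of the residual graph. This requires two new ingredients. The first routes flow through capacitated bicliques in time almost linear in their number of nodes. The second recompresses the state after every round, so that it does not grow.

## 3 Cluster Quality and Factorized Hypergraphs

The graph $G$ has node set $V$, $n$ nodes and $m$ edges. It may be directed, its nodes may have types, and its edges have positive integer weights. For a vector $b$, we write $b(S)=\sum_{v\in S}b(v)$. The notation $\tilde O$ hides polylogarithmic factors.

**Motif cuts.** An *embedding* of a motif $M$ is an injective map into $G$ that preserves edges, directions and types. For an *induced* motif, it also preserves non-edges. Its weight is the product of the weights of its edges. The cut $\mathrm{cut}_M(S)$ is the total weight of embeddings with nodes both inside and outside $S$. The motif degree of a node is the total weight of embeddings containing it. Counting instances instead of embeddings scales both quantities by the same constant.

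**The seeded cut problem** asks for a minimizer of $\mathrm{cut}_M(S)+b(S)$ and its value, given integer node weights $b$. Large weights pin nodes inside or outside $S$, so this includes minimum $s$-$t$ cut.

**The ratio problem** asks to minimize $\mathrm{cut}_M(S)/q(S)$ over sets with $q(S)>0$, given integer node weights $q$. Let $q$ be the motif degree on a reference set. Making $q$ very negative elsewhere gives MQI. Making it a suitable negative multiple of the motif degree gives FlowImprove, after scaling.

**Formulas.** A formula $P$ is a rooted tree whose internal gates are sums and products. Each leaf $i$ carries a node of $V$ and a positive integer weight $w_i$. Many leaves may carry the same node. The *size* of $P$ is its number of leaves.

A *term* is a set of leaves obtained by starting at the root and following one child of every sum and all children of every product. Its weight is $w(e)=\prod_{i\in e}w_i$. The terms are the hyperedges, and the *degree* is the largest size of a term.

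For a set $L$ of leaves, $P(L)$ is the total weight of the terms contained in $L$. For $S\subseteq V$, we define $P(S)$ using the leaves whose nodes lie in $S$. The cut function of the hypergraph is therefore

$$P(V)-P(S)-P(V\setminus S).$$

We may assume that a formula of size $N$ and degree $k$ is binary and has depth $D=O(k\log N)$. To see this, remove gates with one child and merge adjacent gates of the same kind. Every root-to-leaf path then has fewer than $2k$ gates. Now replace each gate by a balanced binary tree.

## 4 A Flow Algorithm for Factorized Hypergraphs

We minimize the slightly more general function

$$F(S)=b(S)-P(S)-Q(V\setminus S),\tag{1}$$

where $P$ and $Q$ are formulas, either of which may be absent. Let $N$ bound $n$ and their sizes, let $k$ bound their degrees, and let $U$ bound $\|b\|_1$, $P(V)$ and $Q(V)$.

**Assumption 1.** The weights are integers, and $k$ and $\log U$ are at most $\log^{O(1)}N$.

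### 4.1 Variables of the Algorithm

**Loads.** A vector $x$ on the leaves of $P$ is *feasible* if $x(L)\ge P(L)$ for all $L$, with equality when $L$ contains every leaf. Dividing the weight of each hyperedge among its leaves gives such a vector. These vectors are the standard dual variables of submodular minimization [Edmonds 1970].

**Schedules.** A *schedule* is a sequence $0=z^0\le z^1\le\dots\le z^T=w$ of vectors on the leaves, in which each step raises one coordinate. Evaluate the formula with leaf $i$ set to $z_i^\tau$. The *load* of $i$ is the total increase of the root during the steps that raise $i$. This way of sharing value along a path is familiar from cooperative games [Owen 1972]. A schedule is *short* if $T=\tilde O(N)$ and all entries are multiples of a power of two $\zeta\le1$ with $\log(1/\zeta)=\tilde O(1)$.

**Block networks.** A *block* $(A,B,u)$ has a list $A$ of tails, a list $B$ of heads, and an arc of capacity $u$ from every entry of $A$ to every entry of $B$. Lists may repeat nodes. A *block network* is a union of blocks, and its *size* is $\sum(|A|+|B|)$.

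**Pseudoflows.** Fix a source $s$ with no entering arcs and a sink $t$ with no leaving arcs. A *pseudoflow* is nonnegative and obeys the capacities, but need not be conserved. Its *worth* is the flow leaving $s$ minus the sum of the absolute imbalances at nodes other than $s$ and $t$. We record only its total at each list entry of each block.

### 4.2 The High-Level Algorithm

The algorithm keeps one schedule for $P$ and one for $Q$.

1. Start with schedules that fill the leaves one at a time.
2. Repeat polylogarithmically many times:
   - Build a block network that approximates the ways in which load can move.
   - Find a pseudoflow of large worth, and move load along it.
   - Compute new short schedules for the new loads.
3. Build the network once more, and return the nodes reachable from $s$ along arcs of non-negligible capacity.

### 4.3 Motivating Example

Take a block with $r$ tails, $r$ heads and unit capacities, and try to replace it by a star with one central node. With unit capacities, the star carries only $r$ units, while the block carries $r^2$. With capacities $r$, the star lets one tail send $r$ units to one head, while the block allows only one.

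Instead we use one hub for each $\rho=1,2,4,\dots$. Hub $\rho$ accepts up to $\rho$ units from each tail, but may give each head at most a $2/\rho$ fraction of its throughput. If the hub mixes its inflow proportionally, each tail-head pair carries at most two units. Conversely, every flow through the block fits into these hubs, by grouping tails according to how much they send. The spreading rule is not an ordinary capacity, so it needs its own flow algorithm.

### 4.4 Analysis

The three operations in step 2 rest on the following lemmas. All proofs are in Section 7.

**Lemma 1 (Residual network).** *The load $x$ of a short schedule is feasible. In $\tilde O(N)$ time we can build a block network on the leaves, of size $\tilde O(N)$, in which the capacity $C(L)$ leaving any set $L$ satisfies*

$$C(L)\le x(L)-P(L)\le 8k\,C(L).$$

**Lemma 2 (Flow through blocks).** *Consider a block network of size $Z$, with capacities of polylogarithmic bit length and maximum flow value $\nu$. In $Z^{1+o(1)}$ time we can find a pseudoflow of worth $\Omega(\nu/\log Z)$.*

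**Lemma 3 (Recompression).** *Let $x$ be feasible, and let $x$ and $\eta>0$ have polylogarithmic bit length. In $\tilde O(N)$ time we can find a short schedule whose load is within $\eta$ of $x$ in $\ell_1$. The bounds on its length and precision depend only on $N,k,U,\eta$.*

**Theorem 1.** *Under Assumption 1, a deterministic algorithm finds an exact minimizer of (1) in $N^{1+o(1)}$ time. The seeded cut and ratio problems for the hypergraph of $P$ are solved exactly in the same time, provided $\|q\|_1\le U$.*

### 4.5 The Data Structure Behind the Running Time

All overheads are polylogarithmic except one. We use the fully dynamic minimum-ratio cycle data structure of Chen et al. [2024], together with its routine for maintaining a flow.

**Fact A [Chen et al. 2024].** *There is $\kappa=m^{-o(1)}$, with $\kappa\le 1$, and a deterministic data structure with the following behavior. It holds a graph with $m$ arcs, lengths $\ell>0$, gradients $p$, and a circulation $f$ that is initially zero. Circulations may have either sign. It has parameters $\chi,\Gamma,\varepsilon\in[m^{-o(1)},1]$, and all numbers have polylogarithmic bit length.*

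- *We may read $f(a)$, or reset $\ell(a)$ and $p(a)$, for any arc $a$.*
- *A step either fails or adds to $f$ a circulation $\Delta$ with $p\cdot\Delta=-\Gamma$ and $\sum_a\ell(a)|\Delta(a)|\le\Gamma/\chi$. It does not fail if some nonzero circulation $f^*$ has $p\cdot f^*\le-(\chi/\kappa)\sum_a\ell(a)|f^*(a)|$.*
- *After each step it reports some arcs. It guarantees that $f(a)$ has changed by at most $\varepsilon/\ell(a)$ since $a$ was last reported or reset.*

*The first $j$ steps report $j\,m^{o(1)}$ arcs in total, and $j$ operations take $(m+j)m^{o(1)}$ time.*

## 5 Applications and Limits

Throughout this section, weights are integers of polylogarithmic bit length.

### 5.1 Motif Clustering

**Theorem 2.** *Fix a motif $M$. The seeded cut and ratio problems can be solved exactly and deterministically in the following times.*

| | Motif | Graphs | Time |
|---|---|---|---|
| (a) | non-induced star, any directions and types | all | $(n+m)^{1+o(1)}$ |
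| (b) | non-induced four-cycle, any directions and types | arboricity $\mathrm{arb}(G)$ | $(n+m\cdot\mathrm{arb}(G))^{1+o(1)}$ |
| (c) | any motif, induced or not | a fixed class of bounded expansion | $n^{1+o(1)}$ |

Case (b) includes the non-induced bi-fan. Case (c) includes planar graphs and every proper minor-closed class. Even in planar graphs, a $k$-node star can have $\Theta(m^{k-1})$ instances, and a four-cycle can have $\Theta(m^2)$.

### 5.2 Large Hyperedges and Dense Graphs

**Theorem 3.** *The following problems can be solved exactly and deterministically.*

*(a) Minimize $b(S)+\sum_e g_e(|S\cap e|)$, where each $g_e$ is concave on $\{0,\dots,|e|\}$, in time $(n+\sum_e|e|)^{1+o(1)}$. The hyperedges may have any size.*

*(b) Find a minimum $s$-$t$ cut in the directed graph with adjacency matrix $XY$, for nonnegative matrices $X$ and $Y$, in time $(n+\mathrm{nnz}(X)+\mathrm{nnz}(Y))^{1+o(1)}$.*

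Part (a) replaces the $\sum_e|e|^2$ of the exact graph reduction by $\sum_e|e|$. In particular, it finds a minimum cut of a clique expansion without building it. Part (b) covers any graph given by a partition of its edges into bicliques.

### 5.3 Other Motifs

**Theorem 4.** *Let $M$ be a connected undirected motif whose nodes have distinct types, and suppose $M$ is not a star. If its seeded cut problem can be solved in $(n+m)^{1+o(1)}$ time for polynomially bounded edge and node weights, then triangles in $n$-node graphs can be detected in $n^{2+o(1)}$ time.*

No such triangle algorithm is known, although one would exist if the matrix multiplication exponent were two. If there is none, Theorems 2(a) and 4 classify these motifs completely. The embeddings of a typed four-node path have a circuit of linear size, so under the same hypothesis Theorem 1 does not extend from formulas to circuits.

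## 6 Discussion

For hypergraphs with small formulas, exact flow-based clustering needs neither a list of hyperedges nor a motif adjacency matrix. Our result is asymptotic, and we have not implemented the algorithm. It also reads the whole formula, whereas HG-CRD explores only a region near its seed. A strongly local version remains open. So does a proof of Lemma 2 that calls only a static maximum flow routine.

## 7 Supplementary Material

For a gate $g$, let $P_g$ be its subformula and $U_g\ge1$ its value when all leaves are full. Let $\pi_g$ be the derivative of the root with respect to the value of $g$. It is the product of the sibling values at the product gates above $g$. Thus $\pi_g$ does not depend on the value of $g$, never decreases along a schedule, and is at most $U/U_g$.

### 7.1 Proof of Lemma 1

Let $i_\tau$ be the leaf raised at step $\tau$. For a term $e$ and a leaf $i\in e$, define

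$$x_e(i)=\sum_{\tau:\,i_\tau=i}(z_i^\tau-z_i^{\tau-1})\prod_{j\in e\setminus\{i\}}z_j^\tau .$$

By telescoping, $\sum_{i\in e}x_e(i)=w(e)$. Also $\sum_{e\ni i}x_e(i)=x(i)$. Hence

$$x(L)-P(L)=\sum_{e\not\subseteq L}\ \sum_{i\in e\cap L}x_e(i),$$

which proves feasibility. For $i\ne j$, put $c(i,j)=\sum_{e\ni i,j}x_e(i)$. A term not contained in $L$ has between $1$ and $k$ leaves outside $L$, so

$$x(L)-P(L)\le\sum_{i\in L,\,j\notin L}c(i,j)\le k\,(x(L)-P(L)).$$

It suffices to build blocks whose total capacity from $i$ to $j$ lies in $[c(i,j)/8,\,c(i,j)]$, and then divide by $k$.

Two leaves share a term only if their lowest common ancestor $g$ is a product. Fix such a gate and an order $g_1,g_2$ of its children. For $i$ below $g_1$ and $j$ below $g_2$,

$$c(i,j)=\sum_{\tau:\,i_\tau=i}\psi_\tau\,\varphi_j(\tau).$$

Here $\psi_\tau$ is $\pi_g$ times the increase of $g_1$ at step $\tau$, and $\varphi_j(\tau)$ is $z_j\,\partial P_{g_2}/\partial z_j$ evaluated at $z^\tau$. The function $\varphi_j$ is nondecreasing. All nonzero values of $\psi$ and $\varphi$ lie in $[\zeta^k,U]$, a range containing $\tilde O(1)$ powers of two.

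Round each nonzero $\psi_\tau$ down to a power of two. Replace $\varphi_j(\tau)$ by half the sum of the powers of two in $[\zeta^k,\varphi_j(\tau)]$. These changes only decrease the values, by factors of at most $2$ and $4$.

Now fix powers of two $u_1,u_2$, and let $\tau_j$ be the first step with $\varphi_j(\tau)\ge u_2$, if there is one. For each step $\tau$ below $g_1$ whose $\psi_\tau$ rounds to $u_1$, we need an arc of capacity $u_1u_2/2$ from $i_\tau$ to every $j$ with $\tau_j\le\tau$. Partition these pairs by the longest common prefix of the binary expansions of $\tau_j$ and $\tau$. Each class is a block, and each step or leaf occurs in $O(\log T)$ of them.

Each step and each leaf lies below at most $D$ gates, so the total size is $\tilde O(N)$. To construct the blocks, run the schedule once and record the history of every gate. Any $\psi_\tau$ or $\varphi_j(\tau)$ can then be evaluated in $\tilde O(1)$ time, and each $\tau_j$ is found by binary search. ∎

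### 7.2 Proof of Lemma 2

We first show how to handle constraints on ratios of flows.

**Lemma 4.** *Consider a directed graph with $m$ arcs and $O(m)$ constraints of the form $f(a)\le r f(a')$, where the coefficients $r>0$ have polylogarithmic bit length. Suppose there is an arc $a_0$ such that every other arc $a$ has a constraint with $a'=a_0$. Let $K\le2^{\mathrm{polylog}(m)}$.*

*In $m^{1+o(1)}$ time, we either fail or find a circulation with $f(a_0)\ge K$, with $f(a)>-1$ on every arc, and with $f(a)<rf(a')+1$ for every constraint. We do not fail if some nonzero circulation $f^*\ge0$ satisfies $f^*(a)\le\frac r2f^*(a')$ for every constraint.*

*Proof.* Introduce a slack $1+f(a)$ for every arc and a slack $1+rf(a')-f(a)$ for every constraint. Subdivide each arc into a path, with one piece for each occurrence in a slack. Every arc now belongs to exactly one slack, and slack $i$ has the form $\sigma_i=1+\sum_a\beta_af(a)$ with at most two arcs in the sum. The assumption on $f^*$ gives, for each slack,

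$$\sum_a\beta_af^*(a)\ge\tfrac13\sum_a|\beta_a|f^*(a).\tag{2}$$

Let $\Phi=\alpha^{-1}\sum_i\sigma_i^{-\alpha}$, where $1/\alpha\ge1$ is a polylogarithmic quantity fixed below. Apply Fact A with $\chi=\kappa/4$, $\varepsilon=\chi/100$ and $\Gamma=\chi\varepsilon$.

For each slack, keep a recorded value $\tilde\sigma_i$, initially $1$, and a number $y_i=(1\pm\varepsilon)\tilde\sigma_i^{-1-\alpha}$. Give each of its arcs the gradient $-\beta_ay_i$ and the length $|\beta_a|y_i$. Take steps repeatedly. Whenever an arc is reported, record the current value of its slack and reset the arcs of that slack. Stop when some $\tilde\sigma_i$ exceeds $2^{1/\alpha}$. By (2), no step fails if $f^*$ exists.

Until we stop, $1/y_i\le2\tilde\sigma_i/(1-\varepsilon)$. Before a step, each of the at most two arcs of slack $i$ has moved it by at most $\varepsilon/y_i$ from its recorded value. The step has total length at most $\varepsilon$, so it moves the slack by at most another $\varepsilon/y_i$. Thus $\sigma_i=(1\pm7\varepsilon)\tilde\sigma_i$ throughout the step. In particular, the slacks stay positive and $\sigma_i^{-1-\alpha}=(1\pm20\varepsilon)y_i$. Integrating the gradient of $\Phi$ along the step shows that $\Phi$ changes by at most

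$$-\Gamma+20\varepsilon^2\le-\Gamma/2 .$$

Initially $\Phi=O(m/\alpha)$, and $\Phi$ is always positive. So there are $m^{1+o(1)}$ steps, reports and resets. The bound on $\Phi$ also gives $\sigma_i\ge(O(m))^{-1/\alpha}$, so polylogarithmic precision suffices for the lengths and gradients.

When we stop, some slack exceeds $2^{1/\alpha}$. Let $R\ge1$ bound the coefficients $r$. Since all slacks are positive, each is at most $2+R+R^2\max(f(a_0),0)$. A sufficiently large polylogarithmic $1/\alpha$ therefore forces $f(a_0)\ge K$. ∎

We now prove Lemma 2. For each block $(A,B,u)$ and each power of two $\rho$ with $1\le\rho<2|B|$, create a hub. It consists of a middle arc, an in-arc from each entry of $A$ to the start of the middle arc, and an out-arc from its end to each entry of $B$. A block has at most $H=\lceil\log_2Z\rceil+1$ hubs. Add an arc $a_0$ from $t$ to $s$.

For a guess $\lambda$ of the flow value, impose on each hub

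$$f(\text{in-arc})\le\frac{2\rho u}{\lambda}f(a_0),\qquad f(\text{out-arc})\le\frac4\rho f(\text{middle arc}).$$

Also bound its middle arc and out-arcs by $(2|A|\rho u/\lambda)f(a_0)$.

Suppose $\lambda\le\nu$, and take a flow of value $\lambda$ in the block network. In each block, send all the flow of a tail entry through the hub with the smallest $\rho$ such that this flow is at most $\rho u$. Suppose a hub with $\rho\ge2$ serves $j$ tail entries. Its throughput is at least $j\rho u/2$, and each head entry receives at most $ju$. So each out-arc carries at most $2/\rho$ times the throughput, which is also true for $\rho=1$. Closing the flow through $a_0$ gives the circulation $f^*$ required by Lemma 4.

Let $f$ be the output of that lemma, and put $f_0=f(a_0)\ge K$. In each hub, add $|B|$ to every in-arc, $|A|$ to every out-arc, and $|A||B|$ to the middle arc. All flows become positive, and each hub stays balanced. The spreading constraints now hold exactly, because

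$$1+|A|\le2|A|<\frac4\rho|A||B|.$$

For large enough $K$, each in-arc carries at most $4\rho uf_0/\lambda$, and the total imbalance created is at most $2HZ^2\le f_0/2$.

Divide the flow on each in-arc among the heads in proportion to the out-arcs. Each hub then puts at most $16uf_0/\lambda$ on each arc of its block. Scale everything by the largest power of two not exceeding $\lambda/(16Hf_0)$. The result is a pseudoflow of worth at least $\lambda/(64H)$, and its totals are read directly from the in-arcs and out-arcs.

If $\nu>0$, it lies between the smallest capacity and the total capacity. Try the polylogarithmically many powers of two needed to cover this range, and keep the best result, allowing the zero flow. One guess lies in $(\nu/2,\nu]$. ∎

### 7.3 Proof of Lemma 3

Let $\zeta$ be a small power of two, fixed at the end, and let $\bar x$ be $x$ rounded up to multiples of $\zeta$.

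**Lemma 5.** *Every gate $g$ has a nested family of leaf sets with the following property. For every convex, nondecreasing, piecewise-linear $h$, the family contains a maximizer of $h(P_g(L))-\bar x(L)$ over all sets $L$ of leaves below $g$. The pairs $(P_g(L),\bar x(L))$ for all these families can be computed in $\tilde O(N)$ time.*

*Proof.* It suffices to treat $h(y)=\lambda y$ with $\lambda\ge0$. Indeed, let $L^*$ be optimal for a general $h$, and let $\lambda\ge0$ be a subgradient of $h$ at $P_g(L^*)$. By convexity, any maximizer of $\lambda P_g-\bar x$ is at least as good as $L^*$ for $h$.

For a leaf, take the empty set and the leaf itself. Now let $g=g_1\circ g_2$, where $\circ$ is a sum or a product. When the set below one child is fixed, $\lambda P_g$ is a nondecreasing affine function of the value of the other child. So we may restrict to the families $(L_i)$ and $(L'_j)$ of the children and maximize

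$$\lambda\,\big(P_{g_1}(L_i)\circ P_{g_2}(L'_j)\big)-\bar x(L_i)-\bar x(L'_j).$$

This expression is supermodular in $(i,j)$, and the coefficient of $\lambda$ is nondecreasing in both indices. Hence it has a coordinatewise largest maximizer, which is nondecreasing in $\lambda$ [Topkis 1978]. The corresponding unions are nested.

The maximum is piecewise linear in $\lambda$. Its breakpoints lie in $[0,U+N]$ and are at least $\zeta/U^2$ apart. A grid of spacing below $\zeta/(2U^2)$ on $[0,U+N+1]$ therefore meets the interior of every piece, and the maximizers at grid points suffice.

Bisect this grid recursively, discarding any interval whose endpoints have the same largest maximizer. At a midpoint, search only the index rectangle between the maximizers at the endpoints. The last maximizing column is monotone in the row, so divide and conquer searches a rectangle in time near-linear in its perimeter. On each level of the bisection, the perimeters sum to a constant times the number of leaves below $g$. Summing over levels and gates gives $\tilde O(N)$. ∎

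We build the schedule from the root down. A *frontier* is a set of gates, possibly leaves, that meets each root-to-leaf path once. A schedule on a frontier treats these gates as leaves of weight $U_g$.

For a frontier gate $g$, let $h_g(y)$ be the load it has collected when its value reaches $y$:

$$h_g(y)=\sum_\tau\pi_g(z^\tau)\,\big(\min(y,z_g^\tau)-\min(y,z_g^{\tau-1})\big).\tag{3}$$

This function is convex, nondecreasing and piecewise linear on $[0,U_g]$, with slopes at most $U/U_g$. We maintain an error bound $\xi$ such that

$$h_g(P_g(L))\le\bar x(L)+\xi\quad\text{for all frontier gates $g$ and all $L$ below $g$.}\tag{4}$$

Initially the frontier is the root, which is filled in one step. Then $h_g(y)=y$, and feasibility gives (4) with $\xi=0$.

**Refining a gate.** Let $g=g_1\circ g_2$ be in the frontier. For $y\in[0,U_{g_1}]$ and $L$ below $g_2$, define

$$\mu(y,L)=h_g\big(y\circ P_{g_2}(L)\big)-\bar x(L),\qquad\mu(y)=\max_L\mu(y,L).$$

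By Lemma 5, the maximum is attained in the family of $g_2$. Let $L(y)$ be the largest maximizer in that family. The slope of $h_g(y\circ y')$ in $y$ is nondecreasing in $y'$, so $L(y)$ grows with $y$. Each $\mu(\cdot,L)$ is nondecreasing and $U$-Lipschitz.

Draw a staircase from $(0,0)$ to $(U_{g_1},U_{g_2})$ as follows. At each multiple $y$ of $\zeta$, rise to height $P_{g_2}(L(y))$ and then move right by $\zeta$. At $y=U_{g_1}$, rise to the top instead of moving right.

Replace each step that raises $g$ from one value to another by the part of the staircase on which $y\circ y'$ runs between those values. Any initial part with $y\circ y'=0$ goes into the first such step. The functions $h$ of the other frontier gates do not change. At every point $(y,y')$ of the staircase,

$$h_{g_1}(y)+h_{g_2}(y')=h_g(y\circ y'),\tag{5}$$

since both sides measure the same increase of the root.

Along a horizontal segment with current set $L$, equation (5) shows that $\mu(y,L)-h_{g_1}(y)$ is constant. The current set was optimal at the previous grid point, so $0\le\mu(y)-\mu(y,L)\le U\zeta$. Each of the at most $N$ changes of $L$ therefore raises the constant by an amount in $[0,U\zeta]$. It starts at $\mu(0)$, and $0\le\mu(0)\le\xi$ by (4). Consequently,

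$$0\le\mu(y)-h_{g_1}(y)\le\xi+(N+1)U\zeta.\tag{6}$$

For $L'$ below $g_1$, (6) and (4) give

$$h_{g_1}(P_{g_1}(L'))\le\mu(P_{g_1}(L'))=\max_L\big[h_g(P_g(L'\cup L))-\bar x(L)\big]\le\bar x(L')+\xi.$$

For $L$ below $g_2$, choose a point $(y,P_{g_2}(L))$ on the staircase. Then (5) and (6) give

$$h_{g_2}(P_{g_2}(L))=\bar x(L)+\mu(y,L)-h_{g_1}(y)\le\bar x(L)+\xi+(N+1)U\zeta.$$

So (4) holds for both children, with $\xi$ increased by $(N+1)U\zeta$.

**Rounding and cost.** In each of at most $D$ layers, refine every internal frontier gate. Then round all entries of the schedule down to multiples of $\zeta$, and drop steps that no longer change anything. The staircases of a layer have $O(N)$ corners in total, so the length stays $T=O(ND)$.

The partial derivatives of $\pi_g$ with respect to frontier values are at most $U$. Rounding therefore changes each $\pi_g$ by at most $NU\zeta$, and each increment in (3) by at most $\zeta$. It increases $\xi$ by at most $(NU^2+TU)\zeta$.

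The functions $h_g$ are tabulated by running the schedule. The corners of a staircase are found by bisection on $y$, scanning only the part of the family between the maximizers at the endpoints. Each layer thus takes $\tilde O(N)$ time.

At the end, the frontier consists of the leaves and $\xi=O(ND^2U^2\zeta)$. By (4), the load of leaf $i$ is at most $x(i)+\zeta+\xi$. The new load and $x$ have the same total, so their $\ell_1$ distance is at most $2N(\zeta+\xi)$. Choose $\zeta$ to make this at most $\eta$. ∎

### 7.4 Proof of Theorem 1

Let $x$ and $x'$ be the loads of the current schedules for $P$ and $Q$. Let $X(v)$ and $X'(v)$ be their totals over the leaves carrying $v$. Put $d=b-X+X'$, with positive and negative parts $d^+$ and $d^-$, and define

$$\mathrm{LB}=-d^-(V)-Q(V).$$

Since $X'(V)=Q(V)$, writing $\bar S=V\setminus S$ we have

$$F(S)-\mathrm{LB}=d^+(S)+d^-(\bar S)+[X(S)-P(S)]+[X'(\bar S)-Q(\bar S)].$$

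Take the network of Lemma 1 for $P$ and the reverse of the network for $Q$. Identify each leaf with its node. Add arcs $s\to v$ of capacity $d^-(v)$ and $v\to t$ of capacity $d^+(v)$. The capacity $C(S)$ leaving $S\cup\{s\}$ satisfies

$$C(S)\le F(S)-\mathrm{LB}\le8k\,C(S).\tag{7}$$

Let $\mathrm{gap}=\min F-\mathrm{LB}\ge0$. By (7), the maximum flow is at least $\mathrm{gap}/(8k)$. Lemma 2 gives a pseudoflow of worth at least $\theta\cdot\mathrm{gap}$, where $\theta=\Omega(1/(k\log N))$.

Move load from leaf $i$ to leaf $j$ by the amount of flow on the arcs that came from $(i,j)$ in Lemma 1. This needs only the totals at list entries. At most $x(L)-P(L)$ leaves any leaf set $L$, so $x$ stays feasible, and likewise $x'$.

Each $d(v)$ increases by the flow on $s\to v$ and decreases by the flow on $v\to t$, up to the imbalance at $v$. The capacities of these two arcs then imply that $\mathrm{LB}$ rises by at least the worth. Applying Lemma 3 to both formulas lowers it by at most $2\eta$. Thus each round gives

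$$\mathrm{gap}_{\rm new}\le(1-\theta)\,\mathrm{gap}+2\eta.$$

Initially $\mathrm{gap}\le F(\emptyset)-\mathrm{LB}\le2U$. Take $\eta=N^{-4}$. After $\tilde O(1)$ rounds, $\mathrm{gap}\le\delta:=3\eta/\theta$.

Let $S$ be the set of nodes reachable from $s$ along arcs of capacity greater than $\delta$. We find it by scanning each block once. By (7), some cut has capacity at most $\delta$, so $t$ is not reached. The network has $\tilde O(N^2)$ arcs, and those leaving $S\cup\{s\}$ have capacity at most $\delta$. For large $N$,

$$F(S)-\min F\le8k\,C(S)=\tilde O(N^2\delta)<1.$$

Since $F$ is integer-valued, $S$ is optimal. Small $N$ is handled by exhaustive search.

Taking $Q=P$ solves the seeded cut problem. For the ratio problem and $\lambda>0$, the minimum of $\mathrm{cut}(S)-\lambda q(S)$ is negative exactly when some set with $q(S)>0$ has ratio below $\lambda$. In that case every minimizer is such a set. Ratios lie in $[0,U]$, and distinct ratios differ by at least $U^{-2}$. Bisection therefore finds an optimal set with $O(\log U)$ calls. To clear denominators, push an integer factor down the formula, into both children of a sum and one child of a product. ∎

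### 7.5 Proofs of Theorems 2 and 3

**Lemma 6.** *Fix $r$. Suppose we have formulas $f_i(v)$, possibly zero, for $1\le i\le r$ and for $v$ in a list of length at most $n$. The sum of $\prod_if_i(v_i)$ over tuples of distinct entries has a formula that uses each $f_i(v)$ at most $O(\log^{r-1}n)$ times.*

*Proof.* Split the list in half. Sum, over $I\subseteq\{1,\dots,r\}$, the product of the recursive formula for $I$ on the left half and the one for its complement on the right half. Omit empty factors and zero summands. For lists of length $2^j$, the number of copies obeys $c_r(j)\le c_r(j-1)+2^rc_{r-1}(j-1)$ with $c_1(j)=1$. Hence $c_r(j)=O(j^{r-1})$. ∎

*Proof of Theorem 2.* In each case we construct a formula with one term per embedding, in time matching the size bound up to polylogarithmic factors, and apply Theorem 1.

(a) For each possible center, multiply its leaf by the formula of Lemma 6 on its neighbor list. Here $f_i(v)$ is a leaf for $v$ with the appropriate edge weight if $v$ can play arm $i$, and is zero otherwise. Summing over centers gives size $\tilde O(n+m)$.

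(b) Order the nodes by degree. Following Chiba and Nishizeki [1985], list the paths $u,v,w$ in which $u$ is the highest node. This takes time proportional to $\sum_{uv\in E}\min(\deg u,\deg v)=O(m\cdot\mathrm{arb}(G))$. Every embedding has a unique highest node $u$, an opposite node $w$, and two distinct middle nodes from the list for $(u,w)$. For each listed pair and each motif position of $u$, multiply leaves for $u$ and $w$ by the formula of Lemma 6 with $r=2$.

(c) Nešetřil and Ossona de Mendez [2008] prove the following for a fixed class of bounded expansion and fixed $k$. In linear time, the nodes can be colored with $O(1)$ colors so that any $k$ colors induce a subgraph of tree-depth at most $k$.

Fix a set of at most $k$ colors, and consider the embeddings that use exactly those colors. A depth-first search forest of their subgraph has depth below $2^k$, and every edge joins a node to an ancestor. Add a common root. Label each node by its color, its type, and its directed adjacencies to the ancestor at each depth.

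The *shape* of a $k$-tuple is the labeled tree formed by its nodes and their ancestors, with the $k$ positions marked. There are $O(1)$ shapes. The shape determines the colors used and whether the tuple is an embedding, induced or not.

For a node $\sigma$ of an accepted shape and a forest node $v$ with the same label, define $f_\sigma(v)$ recursively. Use Lemma 6 to assign the children of $\sigma$ to distinct children of $v$. If $\sigma$ is marked, multiply by a leaf for $v$, weighted by its motif edges to ancestors. Each tuple of this shape gives exactly one term at the root. The depth is constant, so the total size is $\tilde O(n)$. ∎

*Proof of Theorem 3.* (a) We use the standard threshold decomposition [Kohli et al. 2009]. For $1\le j<|e|$, put $c_j=2g_e(j)-g_e(j-1)-g_e(j+1)\ge0$. Then

$$g_e(i)=g_e(0)+(g_e(1)-g_e(0))\,i+\min_{y\in\{0,1\}^{|e|-1}}\Big[\sum_jjc_jy_j-i\sum_jc_jy_j\Big].$$

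Make each $y_j$ a new node and substitute $i=|S\cap e|$. The only nonlinear part is minus a product of two sums, which has fewer than $2|e|$ leaves. So the objective has form (1), with degree two.

(b) Let $X_j$ be column $j$ of $X$, and let $Y_j$ be row $j$ of $Y$. The cut equals $\sum_jX_j(S)Y_j(V)-\sum_jX_j(S)Y_j(S)$, which again has form (1). ∎

### 7.6 Proof of Theorem 4

Let $J$ be the adjacency matrix of an $n$-node graph that we wish to test for triangles. The motif $M$ contains an induced cycle, or else it is a tree containing an induced four-node path. Represent every motif node outside this subgraph by a single node, pinned inside $S$ and joined with weight one to all nodes of adjacent types. It remains to encode $J$ in the cycle or the path.

**A cycle.** Give each of its types a copy of the $n$ nodes. Use $J$ on three cycle edges and the identity matching on the rest. An embedding exists exactly when $J$ has a triangle. Pin one type outside $S$ and the others inside. The cut is positive exactly in that case.

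**A path.** Let the two middle types be copies of the $n$ nodes, joined according to $J$ and pinned inside $S$. Let the end types be $a_1,\dots,a_{2n}$ and $d_1,\dots,d_{2n}$. Join $a_{2i-1}$ and $d_{2i-1}$ to the neighbors of $i$ in their adjacent middle copies. Join $a_{2i}$ and $d_{2i}$ to all the remaining nodes of those copies. The cut is the total embedding weight, which we can compute in $O(n^2)$ time, minus the weight inside $S$.

We force $S$ to contain exactly the first $j$ nodes of both end types, for some $0\le j\le2n$. For this, impose $a_j\in S\Leftrightarrow d_j\in S$ and $d_{j+1}\in S\Rightarrow a_j\in S$. To impose $u\in S\Rightarrow v\in S$, join $u$ and $v$ by a path of weight $\Lambda$ through two new middle nodes pinned inside $S$, and add $\Lambda$ to $b(u)$. Up to a known constant, this charges $\Lambda$ exactly when the implication fails. A polynomially large $\Lambda$ suffices.

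Let $\gamma_i$ be column $i$ of $J$. For prefix length $j$, the weight of the original embeddings inside $S$ is

$$\begin{cases}i^2\,\mathbf 1^{\top}J\mathbf 1,&j=2i,\\ (i-1)^2\,\mathbf 1^{\top}J\mathbf 1+2(i-1)\,\gamma_i^{\top}J\mathbf 1+\gamma_i^{\top}J\gamma_i,&j=2i-1.\end{cases}$$

Let $\beta_j$ be this expression without the term $\gamma_i^{\top}J\gamma_i$. All the $\beta_j$ can be computed in $O(n^2)$ time. Add $\beta_j-\beta_{j-1}$ to $b(a_j)$. The optimum is now a known constant minus $\max_i\gamma_i^{\top}J\gamma_i$, and this maximum is positive exactly when there is a triangle.

Both constructions have $O(n^2)$ edges and polynomially bounded weights. ∎
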